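\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\hW}{\hat W}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\gen}{\mathrm{gen}(\mu,P_{W|S})}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Tradeoffs for Population Risk Improvement\\ with Model Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate at which a compressed model can have a smaller population risk than the pre-trained model. Bu, Gao, Zou and Veeravalli bounded the population risk after compression by the original empirical risk plus $\sqrt{2\sigma^2R/n}+D(R)$, using a compressor that depends on the unknown data distribution. We first prove that, for smooth losses with $d$ parameters and a nondegenerate minimum, a single quantizer of rate $\frac d2\ln n+O(1)$ strictly improves the empirical risk minimizer under every distribution in a regular class. We then find the exact tradeoff for regular likelihood models. As $n\to\infty$, the smallest worst-case change in population risk at rate $R$ is
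\[
(1+o(1))\frac{d}{2n(e^{2R/d}-1)}-\frac{\lambda+o(1)}{n^2},
\]
where $\lambda>0$ is a principal eigenvalue. Improvement therefore has the sharp threshold $R=\frac d2\ln\frac{dn}{2\lambda}$, and the converse also covers retraining. Finally, for linear regression we show that the distortion-optimal compressor improves the population risk at every finite rate, and we compute the exact high-dimensional tradeoffs with and without knowledge of the true weights.
\end{abstract}

\section{Introduction}
Trained models are routinely quantized before they are deployed. Quantization moves the weights away from a minimizer of the training loss, yet the test loss is sometimes seen to fall \cite{choi,ttq}. Bu, Gao, Zou and Veeravalli \cite{bu} proposed an explanation in terms of two competing effects. Their main theorem gives a compressed version $\hW$ of the model $W$, of rate $R$, such that
\begin{equation}\label{eq:bu}
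\E[L_\mu(\hW)-L_S(W)]\le\sqrt{\frac{2\sigma^2R}{n}}+D(R).
\end{equation}
Here $L_\mu$ and $L_S$ are the population and empirical risks, $n$ is the sample size, the loss is $\sigma$-sub-Gaussian, and $D(R)$ is the least increase in empirical risk at rate $R$.

This bound leaves three questions open. First, the population risk improves exactly when the left side is below the generalization error of $W$. In smooth problems that error has order $1/n$, so \eqref{eq:bu} cannot detect an improvement at rates bounded away from zero. Second, the compressor attaining $D(R)$ depends on the data distribution $\mu$. At $R=0$ it simply outputs the population minimizer. Third, there is no converse, so the bound does not say how large a rate is needed.

\subsection{Contributions}
In this paper, we answer these questions for smooth learning problems. We call a compressor \emph{oracle-free} if the same rule is used for every distribution in the class under study.

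We first construct an oracle-free quantizer that strictly improves the population risk at rate $\frac d2\ln n+O(1)$ (Theorem~\ref{thm:general}). The loss need not be convex, and no parametric form is assumed for the data.

Our main result (Theorem~\ref{thm:main}) is a sharp, oracle-free replacement for \eqref{eq:bu} in regular likelihood models. For rates between a positive constant and $\frac d2\ln n+O(1)$, it reads
\begin{equation}\label{eq:new}
\E[L_\mu(\hW)-L_S(W)]\le\gen-\frac{\lambda+o(1)}{n^2}+(1+o(1))\frac{D(R)}{1-e^{-2R/d}},
\end{equation}
where $\gen\sim d/n$ is the generalization error of $W$. No oracle-free algorithm of rate $R$ does uniformly better, even if it sees the training data. The main new tool is a sharp lower bound on the information needed to describe $W$ to precision $1/n$ (Lemma~\ref{lem:info}). At this precision the error of the usual linear approximation of $W$ is as large as the quantization error.

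We also evaluate the left side of \eqref{eq:bu} for the compressor used in \cite{bu}. At a fixed rate it equals $\gen-D(R)+o(1/n)$, so the distortion enters with a negative sign (Theorem~\ref{thm:oracle}). For the linear regression example of \cite{bu}, we prove finite-sample bounds and exact limits when $d$ grows with $n$ (Theorems~\ref{thm:lin} and~\ref{thm:ball}). There the improvement is a constant fraction of the excess risk.

\subsection{Related Works}
The bound \eqref{eq:bu} combines the mutual information bound of \cite{xu} with a rate distortion view of model compression, which also appears in \cite{gao}. Later work refined the generalization term through rate distortion theory \cite{masiha,sefid}, and obtained rates of order $R/n$ under further conditions on the loss \cite{wu}. The Bayesian excess risk under an information constraint is bounded in \cite{hafez}. These results do not determine whether the compressed model is better than the original one.

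A second line of work studies estimation under rate constraints. Zhu and Lafferty \cite{zl} found the limiting minimax risk for Gaussian means in a ball, with rate measured by the size of the codebook. Their formula already implies an oracle-free improvement in that model. Bounds for linear models are given in \cite{saha}. Barnes and \"Ozg\"ur \cite{bo} use the same notion of rate as \cite{bu} and this paper. For Gaussian means under log loss, their inequality gives the first-order lower bound $d^2/(4nR)$ on the excess risk. We obtain the exact value $d/(2n(1-e^{-2R/d}))$, for all regular likelihood models. Factors of the form $1/(e^{2R/d}-1)$ are familiar from Gaussian remote source coding \cite{oohama} and from quantized inner-product estimation \cite{bbk}. Hayashi and Tan \cite{ht} show that a code of length $\frac d2\ln n+O(1)$ gives an approximately sufficient statistic. Their count corresponds to precision $n^{-1/2}$. Our rate is measured under a fixed $\mu$, and $\frac d2\ln n$ then corresponds to precision $n^{-1}$.

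Without a rate constraint, improving an estimator by a shift of order $1/n$ is classical \cite{gs}, as is the role of a principal Dirichlet eigenvalue \cite{levit,bickel}. Hartigan \cite{hartigan} treats Kullback--Leibler loss, and the vector field $m$ below is the one associated with his maximum likelihood prior. We use these ideas and make no claim to the case $R=\infty$. To our knowledge, the dependence on the rate and the resulting threshold are new.

\section{Preliminaries}
{\bf Notation:} We write $|x|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, and $\|X\|_q=(\E|X|^q)^{1/q}$. Information is measured in nats. The vector $\zeta\sim\mathcal N(0,I_d)$ is independent of the data. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Generalization Error}
The training set $S=(Z_1,\dots,Z_n)$ is i.i.d.\ with law $\mu$. For a loss $\ell$ and a model $W$ learned from $S$, set
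\[
L_\mu(w)=\E\,\ell(w,Z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \gen=\E[L_\mu(W)-L_S(W)].
\]
For any other model $\hW$,
\begin{equation}\label{eq:change}
\E[L_\mu(\hW)-L_S(W)]-\gen=\E[L_\mu(\hW)-L_\mu(W)].
\end{equation}

\subsection{Review of Rate Distortion Theory}
Following \cite{bu}, a compressor is a kernel $P_{\hW|W}$, its rate is $I(W;\hW)$, and its distortion is $d_S=L_S(\hW)-L_S(W)$. The distortion-rate function is
\[
D(R)=\inf\{\E\,d_S:\ I(W;\hW)\le R\}.
\]
We also consider kernels $P_{\hW|S}$, whose rate is $I(S;\hW)$. Our $W$ is always a function of $S$, so the two rates agree for a kernel that uses only $W$.

We need the following standard facts. Here $h$ is differential entropy and $\mathsf N(X)=e^{2h(X)/d}/(2\pi e)$.

\begin{lemma}[\cite{ct}]\label{lem:shannon}
Let $X\in\mathbb R^d$ be square integrable.
\begin{enumerate}
\item[(i)] $\mathsf N(X)\le\E|X|^2/d$, and $I(X;X+\tau\zeta)\le\frac d2\ln\big(1+\E|X|^2/(d\tau^2)\big)$ for $\tau>0$.
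\item[(ii)] If $h(X)$ is finite and $\hat X$ is a function of $U$, then $\E|X-\hat X|^2\ge d\,\mathsf N(X)e^{-2I(X;U)/d}$.
\end{enumerate}
\end{lemma}

\begin{remark}
Some structure beyond sub-Gaussianity is needed to improve \eqref{eq:bu}. Let $Z$ be uniform on $\{\pm1\}^d$ and $\ell(w,z)=\sqrt d-w^\top z$ on the unit ball, so that $\sigma=1$. Let $W=\bar Z/\sqrt d$, where $\bar Z$ is the sample mean. Since $L_\mu$ is constant, the left side of \eqref{eq:bu} is always $D(0)$. Draw $\hW_j\in\{\pm d^{-1/2}\}$ independently with means $\delta W_j$. The rate is $(1+O(\delta^2))d\delta^2/(2n)$ and the distortion is $D(0)-\sqrt d\,\delta/n$. Hence, for fixed $n$ and $R$, the gap in \eqref{eq:bu} vanishes as $d\to\infty$.
\end{remark}

\section{Compression Improves Population Risk}\label{sec:general}
In this section, we show that the population risk can be improved without knowledge of $\mu$.

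\subsection{Regular Learning Problems}
Let $\cW\subset\mathbb R^d$ be compact and convex, and let $\Pi$ be the Euclidean projection onto it. Let $\Theta$ be a nonempty open convex set whose closure lies in the interior of $\cW$. The loss $\ell(\cdot,z)$ is infinitely differentiable near $\cW$, and $W$ is a measurable minimizer of $L_S$ over $\cW$. Compressed models take values in $\cW$. In this section and the next, $d$ is fixed.

\begin{definition}
A class $\cP$ of distributions is \emph{regular} if the following hold.
\begin{enumerate}
\item[(A1)] $\sup_{\mu\in\cP}\E_\mu\sup_{w\in\cW}|\nabla^k\ell(w,Z)|^q<\infty$ for all $k\ge0$ and $q\ge1$.
\item[(A2)] There is $c_0>0$ such that each $\mu\in\cP$ has a point $w^*\in\Theta$ with $L_\mu(w)-L_\mu(w^*)\ge c_0|w-w^*|^2$ on $\cW$ and $\Omega:=\mathrm{Cov}_\mu[\nabla\ell(w^*,Z)]\succeq c_0I_d$.
\end{enumerate}
\end{definition}

\subsection{An Oracle-Free Quantizer}
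Like the method of \cite{choi}, our quantizer uses the empirical Hessian $H_S(W)=\nabla^2L_S(W)$. Let $P=H_S(W)^{-1}$ if $H_S(W)\succeq c_0I_d$, and $P=0$ otherwise. For constants $k,\beta>0$, set
\begin{equation}\label{eq:quant}
\hW=\Pi\Big(\mathrm{round}\Big(W-\frac\beta n e^{kW_1}P\mathbf e_1\Big)\Big).
\end{equation}
Here $\mathbf e_1$ is the first basis vector. The map $\mathrm{round}$ sends each coordinate at random to one of its two neighbors in $\frac\beta n\mathbb Z$, preserving its mean.

\begin{theorem}\label{thm:general}
For every regular class $\cP$ there are $k,\beta,c,C,n_0$ with the following property. For $n\ge n_0$, the quantizer \eqref{eq:quant} has at most $Cn^d$ codewords, and for every $\mu\in\cP$ it satisfies $I(S;\hW)\le\frac d2\ln n+C$, $\E\,d_S\le C/n^2$ and
\[
\E[L_\mu(\hW)-L_S(W)]\le\gen-\frac c{n^2}.
\]
\end{theorem}

By \eqref{eq:change}, the population risk strictly decreases under every $\mu\in\cP$. The right side above is $O(1/n)$, whereas that of \eqref{eq:bu} is at least of order $\sqrt{\ln n/n}$ at this rate. All proofs are given in the appendices.

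\section{Exact Tradeoff between Generalization Error and Distortion}\label{sec:exact}
In this section, we find the best possible tradeoff under log loss. We first compute the distortion-rate function, and then characterize the population risk of oracle-free compressors.

\begin{definition}
Let $\mu_w$, $w\in\cW$, have densities $p_w$, and let $\ell(w,z)+\ln p_w(z)$ depend only on $z$. This is a \emph{regular likelihood model} if $\{\mu_w:w\in\cW\}$ satisfies (A1), the class $\cP=\{\mu_\theta:\theta\in\Theta\}$ satisfies (A2) with $w^*=\theta$, the Fisher information $J(w)=\E_w\nabla^2\ell(w,Z)$ is at least $c_0I_d$ on $\cW$, and
\begin{enumerate}
\item[(A3)] for each $\theta\in\Theta$, the characteristic function of $\nabla\ell(\theta,Z)$ under $\mu_\theta$ lies in $L^p(\mathbb R^d)$ for some $1\le p<\infty$.
\end{enumerate}
\end{definition}

Conditional likelihoods with a fixed input distribution are included. In linear regression with Gaussian inputs and noise, the characteristic function in (A3) decays as the inverse of its argument. In logistic regression with bounded inputs of bounded density, the map $x\mapsto x/(1+e^{\theta^\top x})$ is at most two-to-one, and its Jacobian has at most a simple zero along one hyperplane. The score then has a density in $L^{3/2}$, so (A3) holds with $p=3$.

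\subsection{Distortion-Rate Function}
\begin{lemma}\label{lem:info}
In a regular likelihood model, fix $\theta\in\Theta$. If random vectors $V_n$ satisfy $I(S;V_n)\le R_n\le\frac d2\ln n+C$ under $\mu_\theta$, then
\[
\liminf_{n\to\infty}\ n\,e^{2R_n/d}\,\E|V_n-W|_{J(\theta)}^2\ge d.
\]
\end{lemma}

Condition (A3) cannot simply be dropped. For Bernoulli data, $W$ itself has entropy $\frac12\ln n+O(1)$.

\begin{theorem}\label{thm:oracle}
In a regular likelihood model, fix $\mu=\mu_\theta$ with $\theta\in\Theta$. If $0<R_0\le R_n\le\frac d2\ln n+C$, then
\[
D(R_n)=(1+o(1))\frac d{2n}e^{-2R_n/d}.
\]
For fixed $R>0$, any compressors of rate at most $R$ and distortion $D(R)+o(1/n)$ satisfy
\[
\E[L_\mu(\hW)-L_S(W)]=\gen-D(R)+o(1/n).
\]
\end{theorem}

The distortion-optimal compressor thus gains in population risk what it loses in empirical risk. The reason is that it shrinks $W$ toward $\theta$, which it knows.

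\subsection{Population Risk Improvement}
We now remove this knowledge. Define
\[
\mathcal L_n(R)=\inf_{P_{\hW|W}}\ \sup_{\mu\in\cP}\Big\{\E[L_\mu(\hW)-L_S(W)]-\gen\Big\},
\]
where the infimum is over kernels whose rate is at most $R$ under every $\mu\in\cP$. Let
\begin{equation}\label{eq:lambda}
m(\theta)=\E_\theta\big[\nabla^2\ell(\theta,Z)J(\theta)^{-1}\nabla\ell(\theta,Z)\big],\qquad
\Lambda(\psi)=\frac12\int|m\psi-2\nabla\psi|_{J^{-1}}^2\,d\theta,
\end{equation}
and let $\lambda=\lambda(\Theta)$ be the infimum of $\Lambda(\psi)$ over $\psi\in C_c^\infty(\Theta)$ with $\int\psi^2=1$.

\begin{theorem}\label{thm:main}
In a regular likelihood model, $\lambda>0$, and for every sequence $R_n\ge R_0>0$,
\begin{equation}\label{eq:main}
\mathcal L_n(R_n)=(1+o(1))\frac{d}{2n(e^{2R_n/d}-1)}-\frac{\lambda+o(1)}{n^2}.
\end{equation}
The same formula holds if the infimum is taken over all kernels $P_{\hW|S}$ with $I(S;\hW)\le R_n$ under every $\mu\in\cP$.
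\end{theorem}

Theorems~\ref{thm:oracle} and~\ref{thm:main} together give \eqref{eq:new}. Put $R_n^*=\frac d2\ln\frac{dn}{2\lambda}$. For fixed $r\in\mathbb R$, formula \eqref{eq:main} gives $n^2\mathcal L_n(R_n^*+r)\to\lambda(e^{-2r/d}-1)$, which proves the following threshold.

\begin{corollary}
Fix $\epsilon>0$ and let $n$ be large. Some oracle-free compressor of rate at most $R_n^*+\epsilon$ has a smaller expected population risk than $W$ under every $\mu\in\cP$. Every oracle-free algorithm of rate at most $R_n^*-\epsilon$ on $\cP$ has a larger expected population risk than $W$ under some $\mu\in\cP$.
\end{corollary}

In particular, the rate in Theorem~\ref{thm:general} cannot in general be lowered by more than a constant. The converse covers Hessian-weighted clustering and retraining, since these are kernels $P_{\hW|S}$. Formula \eqref{eq:main} also separates the two effects. The uniform gain comes from a systematic shift of the weights, while the rate constraint is purely a cost.

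\section{Example: Linear Regression}\label{sec:linear}
In this section, we return to the example of \cite{bu}, where $d$ may be comparable to $n$. Let $Y_i=X_i^\top w^*+\varepsilon_i$, with independent $X_i\sim\mathcal N(0,\Sigma_X)$ and $\varepsilon_i\sim\mathcal N(0,\sigma'^2)$, and $\Sigma_X\succ0$. The loss is the squared error, $\cW=\mathbb R^d$, $n>d+1$, and $W$ is the least squares solution. Its expected excess risk is
\[
\cE_0=\frac{\sigma'^2d}{n-d-1}.
\]
In \cite{bu} it is shown that $D(R)\le\cE_0e^{-2R/d}$, and the generalization term is bounded by a multiple of $\sqrt{R/n}$ for a bounded codebook.

\subsection{Distortion-Rate Function for Linear Model}
For $0<\gamma<1$ and $r\ge0$, define
\[
f_\gamma(r)=\frac{\gamma e^{-2r}}{1-\gamma+\gamma e^{-2r}},\qquad
\phi_\gamma(r)=\frac{\gamma(1-\gamma)(1-e^{-2r})}{(1-\gamma+\gamma e^{-2r})^2}.
\]
Let $r_\gamma=0$ if $\gamma\le\frac12$. Otherwise let $r_\gamma$ be the unique positive solution of $f_\gamma(r)-rf_\gamma'(r)=\gamma$. Obtain $\bar f_\gamma$ and $\bar\phi_\gamma$ by replacing $f_\gamma$ and $\phi_\gamma$ on $[0,r_\gamma]$ with their chords.

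\begin{theorem}\label{thm:lin}
For every finite $R\ge0$, $D(R)$ is positive and is attained. Every compressor attaining it satisfies
\begin{equation}\label{eq:lin}
\E[L_\mu(\hW)-L_S(W)]\le\gen-\frac n{n+1}D(R).
\end{equation}
If $n\to\infty$ with $d/n\to\gamma\in(0,1)$ and $R/d\to r\in(0,\infty)$, then for these compressors
\[
D(R)\to\sigma'^2\bar f_\gamma(r),\qquad
\E[L_\mu(\hW)-L_S(W)]\to\sigma'^2\big(\gamma+\bar\phi_\gamma(r)\big).
\]
\end{theorem}

The upper bounds of \cite{bu} for this example are thus replaced by exact limits. When $\gamma>\frac12$, as in their numerical example, low rates are best served by time sharing between the rates $0$ and $dr_\gamma$.

\subsection{Oracle-Free Compression of the Linear Model}
Suppose that $|w^*|_{\Sigma_X}\le\rho$. Consider kernels $P_{\hW|W}$ that may use $\Sigma_X,\sigma',\rho$ but not $w^*$, and whose rate is at most $R$ for every such $w^*$. Let $\cE(R)$ be the infimum over these kernels of $\sup_{w^*}\E[L_\mu(\hW)-L_\mu(w^*)]$.

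\begin{theorem}\label{thm:ball}
Let $\kappa_d=(\sqrt{d+2}+\sqrt2)^2/d$. For all $R,\rho>0$,
\[
1-e^{-2R/d}+\frac{\cE_0}{\rho^2}\ \le\ \frac{\cE_0}{\cE(R)}\ \le\ 1-e^{-2R/d}+\kappa_d\frac{\cE_0}{\rho^2}+\frac2{n-d-1}.
\]
\end{theorem}

Hence least squares is improved for every admissible $w^*$ as soon as $R>\frac d2\ln(\rho^2/\cE_0)$. If $d$ and $n-d$ tend to infinity with $R/d$ and $\rho^2/\cE_0$ fixed, the two bounds have the same limit.

\section{Conclusion}
In this paper, we have replaced the upper bound \eqref{eq:bu} by an exact tradeoff that needs no knowledge of the data distribution, and we have located the rate at which improvement begins. The general results are asymptotic and require a nondegenerate Hessian, so they do not cover overparameterized networks. The exact constant is proved for well-specified models and is attained by a Gaussian test channel. For misspecified models we prove only achievability, and the exact constant for finite codebooks remains open.

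\appendix

\section{Expansions of the Empirical Risk Minimizer}
We write $X=\cO(t_n)$ if $\|X\|_q\le C_qt_n$ for every finite $q$, uniformly over $\cP$. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$, uniformly over $\cP$. By H\"older's inequality, $\cO$-bounds multiply, and an $\cO(1)$ quantity restricted to a negligible event is $\cO(n^{-k})$ for every $k$. In Appendices A--E, $n$ is large. Put
\[
\xi=W-w^*,\quad\Gamma=L_S-L_\mu,\quad H=\nabla^2L_\mu(w^*)\succeq2c_0I_d,\quad s=-\nabla L_S(w^*),\quad M=\nabla^2\Gamma(w^*).
\]
The following expansions are standard. We include a proof because we need them uniformly and in every $L^q$.

\begin{lemma}\label{lem:exp}
For a regular class the following hold.
\begin{enumerate}
\item[(a)] $\xi=\cO(n^{-1/2})$, and $\sup_\cW|\nabla^k\Gamma|=\cO(n^{-1/2})$ for every $k$.
\item[(b)] $\xi=H^{-1}s+Q(s,M)+\cO(n^{-3/2})$, where $Q$ is a homogeneous quadratic map with bounded coefficients that do not depend on $n$. Hence $\E\xi=O(1/n)$ and $\E\xi\xi^\top=H^{-1}\Omega H^{-1}/n+O(n^{-3/2})$.
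\item[(c)] $\nabla L_\mu(W)=H\xi+\cO(1/n)$ and $\nabla L_\mu(W)=(I_d-MH^{-1})s+\cO(n^{-3/2})$.
\item[(d)] Both $\gen$ and $2\E[L_\mu(W)-L_\mu(w^*)]$ equal $\Tr(H^{-1}\Omega)/n+O(n^{-3/2})$.
\item[(e)] If $\hW=\Pi(W+\Delta)$ with $\Delta=\cO(t_n)$ and $c/n\le t_n\le C/\sqrt n$, then
\begin{align*}
\E[L_\mu(\hW)-L_\mu(W)]&=\E[\nabla L_\mu(W)^\top\Delta]+\tfrac12\E|\Delta|_H^2+O(t_n^2/\sqrt n),\\
\E\,d_S&=\tfrac12\E|\Delta|_H^2+O(t_n^2/\sqrt n).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
For $q>d$, Morrey's inequality gives $\sup_\cW|f|^q\le C\int_\cW(|f|^q+|\nabla f|^q)$. Apply it to $f=\nabla^k\Gamma$ and use the Marcinkiewicz--Zygmund inequality at each point. This bounds $\nabla^k\Gamma$. Next,
\[
c_0|\xi|^2\le L_\mu(W)-L_\mu(w^*)\le\Gamma(w^*)-\Gamma(W)\le|\xi|\sup_\cW|\nabla\Gamma|,
\]
which completes (a). The event
\[
\mathcal G=\Big\{|\xi|\le n^{-1/4},\ \sup_\cW|\nabla^2\Gamma|\le n^{-1/4}\Big\}
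\]
therefore has a negligible complement. On $\mathcal G$, the point $W$ is interior and $\nabla L_S(W)=0$. Expanding this equation about $w^*$ gives
\[
s=(H+M)\xi+\tfrac12\nabla^3L_\mu(w^*)[\xi,\xi]+\cO(n^{-3/2}).
\]
So $\xi=H^{-1}s+\cO(1/n)$, and substituting this in the quadratic terms gives (b).

The first part of (c) is Taylor's formula. For the second, on $\mathcal G$ we have $\nabla L_\mu(W)=-\nabla\Gamma(W)=s-M\xi+\cO(n^{-3/2})$. For (d), take expectations in $-\Gamma(W)=-\Gamma(w^*)+s^\top\xi+\cO(n^{-3/2})$ and in $L_\mu(W)-L_\mu(w^*)=\frac12|\xi|_H^2+\cO(n^{-3/2})$.

In (e), outside a negligible event we have $\hW=W+\Delta$ and $\nabla L_S(W)=0$. The Hessians of $L_\mu$ and $L_S$ are $H+\cO(n^{-1/2})$ uniformly on the segment $[W,\hW]$, so Taylor's formula gives both claims.
\end{proof}

In a regular likelihood model, let $F(\theta,z)$ be a polynomial in the derivatives of $\ell(\theta,z)$. Then, in the interior of $\cW$,
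\begin{equation}\label{eq:diff}
\partial_j\E_\theta F=\E_\theta[\partial_jF-F\,\partial_j\ell].
\end{equation}
Indeed, the integrated form of \eqref{eq:diff} along a segment follows from Fubini's theorem and (A1), and it shows that all such expectations are continuous. Consequently $J$ and $m$ are smooth, and $H=\Omega=J(\theta)$. We abbreviate $J(\theta)$ to $J$. In particular,
\begin{equation}\label{eq:var}
\E|\xi|_J^2=d/n+O(n^{-3/2}).
\end{equation}

\section{Proof of Theorem \ref{thm:general}}
By Lemma~\ref{lem:exp}(a), $H_S(W)=H+\cO(n^{-1/2})$, so $P=H^{-1}+\cO(n^{-1/2})$. By (c),
\[
X:=\nabla L_\mu(W)^\top P\mathbf e_1=\xi_1+\cO(1/n).
\]
Part (b) and (A2) give constants $c_1,C_1>0$ such that $|\E X|\le C_1/n$ and $\E[\xi_1X]\ge c_1/n$ on $\cP$. Fix $k=(C_1+1)/c_1$. Since $e^{kW_1}=e^{kw_1^*}(1+k\xi_1)+\cO(1/n)$,
\[
\E[e^{kW_1}X]\ge e^{kw_1^*}/n-O(n^{-3/2})\ge c_2/n.
\]
Write $\hW=\Pi(W+\Delta)$, where $W+\Delta$ is the rounded vector. Then $\E[\Delta|S]=-\frac\beta ne^{kW_1}P\mathbf e_1$ and $|\Delta|\le C\beta/n$. Lemma~\ref{lem:exp}(e) gives $\E\,d_S=O(n^{-2})$ and
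\[
\E[L_\mu(\hW)-L_\mu(W)]\le\frac{-c_2\beta+C_2\beta^2}{n^2}+O(n^{-5/2}),
\]
where $c_2,C_2$ do not depend on $\beta$. Take $\beta=c_2/(2C_2)$ and use \eqref{eq:change}.

The integer vector $K=n(W+\Delta)/\beta$ determines $\hW$ and takes $O(n^d)$ values. Also $\E|K-nw^*/\beta|^2=O(n)$. The entropy of $K$ equals $h(K+U)$, where $U$ is independent and uniform on the unit cube. By Lemma~\ref{lem:shannon}(i) it is at most $\frac d2\ln n+C$, and it bounds $I(S;\hW)$. \qed

\section{Proof of Lemma \ref{lem:info}}
Put $G=\sqrt nJ^{-1/2}s$ and $T=\sqrt n(s,M)$. Both are normalized sums of centered i.i.d.\ terms, and $G$ has covariance $I_d$. By Lemma~\ref{lem:exp}(b), with $\tilde Q=J^{1/2}Q$,
\begin{equation}\label{eq:Xi}
\Xi:=\sqrt nJ^{1/2}\xi=G+n^{-1/2}\tilde Q(T)+\cO(1/n).
\end{equation}
We use the local limit theorem \cite[Theorem 19.1]{br}: if centered i.i.d.\ vectors have covariance $I_d$ and a characteristic function in some $L^p$, $p<\infty$, then their normalized sums eventually have densities $p_n$ that converge uniformly to the standard normal density. In particular $p_n\le1$ eventually. Fatou's lemma applied to $-p_n\ln p_n\ge0$ gives
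\begin{equation}\label{eq:ent}
\mathsf N(G)\ge1-o(1).
\end{equation}

Let $U=\sqrt nJ^{1/2}(V_n-\theta)$, $\epsilon_n=\|U-\Xi\|_2$ and $x_n=e^{-2R_n/d}\ge c/n$. We must show that $\liminf\epsilon_n/\sqrt{x_n}\ge\sqrt d$. It suffices to treat a subsequence on which $\epsilon_n/\sqrt{x_n}$ has a finite limit and $nx_n\to x_\infty\in(0,\infty]$.

If $x_\infty=\infty$, then \eqref{eq:Xi}, \eqref{eq:ent} and Lemma~\ref{lem:shannon}(ii) give
\[
\epsilon_n+O(n^{-1/2})\ge\|U-G\|_2\ge(1-o(1))\sqrt{dx_n},
\]
which is the claim.

Suppose that $x_\infty<\infty$, so $\epsilon_n=O(n^{-1/2})$. The quadratic term in \eqref{eq:Xi} now matters, and we control it by revealing most of the sample. Fix $\eta\in(0,1)$. Let $S''$ consist of the last $\lceil\eta n\rceil$ samples and $S'$ of the others. Split the sums accordingly as $G=G'+G''$ and $T=T'+T''$. Applying \eqref{eq:ent} to each part gives $\mathsf N(G')\ge1-\eta-o(1)$ and $\mathsf N(G'')\ge\eta-o(1)$. Since $S'$ and $S''$ are independent,
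\begin{equation}\label{eq:chain}
R_n\ge I(S';U)+I(S'';U,S')\ge I(G';U)+I(G'';U,S').
\end{equation}
As $\|U-G\|_2\to0$, we have $\E|G'-U|^2\to d\eta$. Lemma~\ref{lem:shannon}(ii) gives
\[
e^{2I(G';U)/d}\ge\frac{1-\eta}{\eta}-o(1).
\]
For the second term, estimate $G''$ by $U-G'-n^{-1/2}\tilde Q(T')$, which is a function of $(U,S')$. With $C$ independent of $\eta$,
\[
\|\tilde Q(T)-\tilde Q(T')\|_2\le C\|T''\|_4(\|T\|_4+\|T'\|_4)\le C\sqrt\eta.
\]
By \eqref{eq:Xi}, the $L^2$ error of this estimate is at most $\epsilon_n'=\epsilon_n+(C\sqrt\eta+o(1))/\sqrt n$. Hence
\[
e^{2I(G'';U,S')/d}\ge\frac{d(\eta-o(1))}{\epsilon_n'^2}.
\]
Multiplying the two bounds and using \eqref{eq:chain} gives $\epsilon_n'^2\ge d(1-\eta-o(1))x_n$. Therefore
\[
\lim\frac{\epsilon_n}{\sqrt{x_n}}\ge\sqrt{d(1-\eta)}-C\sqrt{\eta/x_\infty}.
\]
Let $\eta\to0$. \qed

\section{Proof of Theorem \ref{thm:oracle}}
The loss need not be convex, so we first separate outputs that are far from $\theta$. For any $\hW\in\cW$, let $F=\{|\hW-\theta|>n^{-1/8}\}$. Let $V=\theta$ on $F$ and $V=\hW$ otherwise. For fixed $\theta$, $V$ is a function of $\hW$. Put
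\begin{equation}\label{eq:defs}
\Delta=\hW-W,\qquad\Delta'=V-W,\qquad B=L_\mu(\hW)-L_\mu(W)-\nabla L_\mu(W)^\top\Delta.
\end{equation}
We claim that on $\mathcal G$, with a deterministic $o(1)$ that is uniform in $\theta$ and $\hW$,
\begin{equation}\label{eq:trunc}
\min\{B,d_S\}\ge\frac{1-o(1)}2|\Delta'|_J^2+c|\Delta|^2\mathbf 1_F,\qquad|\Delta'|\le|\Delta|.
\end{equation}
Off $F$ we have $\Delta'=\Delta$, and $\nabla^2L_\mu=J+O(n^{-1/8})$ on $[W,\hW]$. On $F$ we have $|\Delta|\ge n^{-1/8}/2$, so $|\Delta'|=|\xi|\le2n^{-1/8}|\Delta|$. By (A2), on $F$,
\[
B\ge c_0(|\Delta|-|\xi|)^2-C|\xi|^2-C|\xi||\Delta|\ge(c_0-o(1))|\Delta|^2.
\]
Finally $|d_S-B|\le n^{-1/4}|\Delta|^2$, because $\nabla L_S(W)=0$ and $|\nabla^2\Gamma|\le n^{-1/4}$. This proves \eqref{eq:trunc}.

Let $x=e^{-2R_n/d}$. For any compressor of rate at most $R_n$, \eqref{eq:trunc} and Lemma~\ref{lem:info} give
\begin{equation}\label{eq:Dlow}
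\E\,d_S\ge\frac{1-o(1)}2\E|\Delta'|_J^2+c\,\E[|\Delta|^2\mathbf 1_F]-O(n^{-3}),\qquad \E|\Delta'|_J^2\ge(1-o(1))\frac{dx}n.
\end{equation}
For the upper bound on $D(R_n)$, we use a Gaussian test channel as in \cite{bu}. Let $\tau^2=\E|\xi|_J^2/d$ and
\[
\hW=\Pi\big(\theta+(1-x)\xi+\tau\sqrt{x(1-x)}\,J^{-1/2}\zeta\big).
\]
Its rate is at most $R_n$ by Lemma~\ref{lem:shannon}(i). The displacement from $W$ before projection is $\cO(\sqrt{x/n})$, with mean squared $J$-norm $dx\tau^2$. Lemma~\ref{lem:exp}(e) and \eqref{eq:var} give $\E\,d_S=(1+o(1))dx/(2n)$. This proves the first assertion.

Now let $R$ be fixed and $\E\,d_S=D(R)+o(1/n)$. Then \eqref{eq:Dlow} forces $n\E|\Delta'|_J^2\to dx$ and $\E[|\Delta|^2\mathbf 1_F]=o(1/n)$. The quadratic polynomials $\alpha\mapsto n\E|\xi-\alpha(V-\theta)|_J^2$ have bounded coefficients. Every subsequential limit equals $d$ at $0$ and $dx$ at $1$, and by Lemma~\ref{lem:info} it is at least $dx$ everywhere. It must be $dx+d(1-x)(1-\alpha)^2$. Thus $n\E|V-\theta|_J^2\to d(1-x)$.

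Off $F$, the excess risk of $\hW$ is $\frac{1+o(1)}2|V-\theta|_J^2$. On $F\cap\mathcal G$ it is at most $C|\Delta|^2$. Its mean is therefore $d(1-x)/(2n)+o(1/n)$. Lemma~\ref{lem:exp}(d) and \eqref{eq:change} complete the proof. \qed

\section{Proof of Theorem \ref{thm:main}}
Put
\[
x=e^{-2R_n/d},\qquad a=\frac{x}{n(1-x)},\qquad\bar a=a+n^{-2}.
\]
Then $1-x$ is bounded away from zero and $\bar a=O(1/n)$. We must show that $\mathcal L_n(R_n)=da/2-\lambda/n^2+o(\bar a)$. We prove the upper bound with a kernel $P_{\hW|W}$ and the lower bound for all kernels $P_{\hW|S}$.

\subsection{Positivity of $\lambda$}
Let $g(\theta)=e^{k\theta_1}\mathbf e_1$ with $k=1+\sup_\Theta|m_1|$. For normalized $\psi\in C_c^\infty(\Theta)$,
\[
\int\psi\,g^\top(m\psi-2\nabla\psi)=\int\psi^2(m^\top g+\dv g)\ge\inf_\Theta e^{k\theta_1}.
\]
The left side is at most $C\Lambda(\psi)^{1/2}$ by Cauchy--Schwarz, so $\lambda>0$.

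\subsection{Achievability}
Dilate $\Theta$ by a factor $1+\eta$ about one of its points to obtain $\Theta_\eta$. For small $\eta>0$, this set contains $\overline\Theta$ and its closure is interior to $\cW$. By \cite[Theorem 8.38 and Corollary 8.11]{gt}, the first Dirichlet eigenvalue of a symmetric uniformly elliptic operator with smooth bounded coefficients on a bounded domain has an eigenfunction that is positive and smooth in the domain. For the form $\Lambda$ on $\Theta_\eta$, this gives $\psi>0$ with
\begin{equation}\label{eq:eig}
-2\dv(J^{-1}\nabla\psi)+\Big(\tfrac12|m|_{J^{-1}}^2+\dv(J^{-1}m)\Big)\psi=\lambda_\eta\psi,\qquad\lambda_\eta=\lambda(\Theta_\eta)\le\lambda.
\end{equation}
The normalized eigenfunctions are bounded in the Sobolev space $H^1$, since $\lambda_\eta\le\lambda$. Rescaling them to $\Theta$ changes their Rayleigh quotient by $O(\eta)$. Hence $\lambda_\eta\to\lambda$ as $\eta\to0$.

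Fix $\eta$. Let $g$ be a smooth compactly supported vector field that equals $J^{-1}(2\nabla\psi/\psi-m)$ near $\overline\Theta$. Expanding and using \eqref{eq:eig}, we get on $\overline\Theta$
\begin{equation}\label{eq:ric}
m^\top g+\dv g+\tfrac12|g|_J^2=\frac{2\dv(J^{-1}\nabla\psi)}\psi-\tfrac12|m|_{J^{-1}}^2-\dv(J^{-1}m)=-\lambda_\eta.
\end{equation}
For $0<a'\le2a$, consider the oracle-free compressor
\[
\hW=\Pi(W+\Delta),\qquad\Delta=g(W)/n+\sqrt{a'}\,J(W)^{-1/2}\zeta.
\]
By \eqref{eq:var}, $\E|\xi+\Delta|_J^2=d(1/n+a')(1+O(n^{-1/2}))$. Lemma~\ref{lem:shannon}(i) then gives, uniformly in $\theta$ and $a'$,
\begin{align*}
I(W;\hW)&\le h(W+\Delta)-h(\Delta|W)\\
&\le\frac d2\ln\frac{\E|\xi+\Delta|_J^2}{da'}+\frac12\E\ln\frac{\det J(W)}{\det J(\theta)}
=\frac d2\ln\Big(1+\frac1{na'}\Big)+O(n^{-1/2}).
\end{align*}
Since $R_n=\frac d2\ln(1+\frac1{na})\ge R_0$, the choice $a'=a(1+C/\sqrt n)$ with $C$ large makes the rate at most $R_n$ on all of $\cP$.

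By Lemma~\ref{lem:exp}(c) and independence of the samples,
\[
\E\nabla L_\mu(W)=-\E[MJ^{-1}s]+O(n^{-3/2})=m(\theta)/n+O(n^{-3/2}).
\]
Let $Dg$ be the Jacobian matrix of $g$. Expanding $g$ about $\theta$ and using $\E\xi\xi^\top=J^{-1}/n+O(n^{-3/2})$,
\begin{align*}
\E[\nabla L_\mu(W)^\top g(W)]&=\frac{m(\theta)^\top g(\theta)}n+\E[\xi^\top J\,Dg(\theta)\,\xi]+O(n^{-3/2})\\
&=\frac{(m^\top g+\dv g)(\theta)}n+O(n^{-3/2}).
\end{align*}
Also $\Delta=\cO(\sqrt{\bar a})$ and $\E|\Delta|_J^2=|g(\theta)|_J^2/n^2+da+O(\bar a/\sqrt n)$. Lemma~\ref{lem:exp}(e) and \eqref{eq:ric} yield, uniformly in $\theta\in\Theta$,
\[
\E[L_\mu(\hW)-L_\mu(W)]=\frac{da}2-\frac{\lambda_\eta}{n^2}+O(\bar a/\sqrt n).
\]
Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

\subsection{Converse}
Fix a normalized $\psi\in C_c^\infty(\Theta)$, and draw $\theta$ from the density $\pi=\psi^2$. Expectations now include $\theta$, and $\mu=\mu_\theta$. Take any oracle-free kernels $P_{\hW|S}$ of rate at most $R_n$, and use the notation \eqref{eq:defs}. A supremum is at least an average, so it suffices to prove
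\begin{equation}\label{eq:goal}
\mathcal T:=\E[L_\mu(\hW)-L_\mu(W)]\ge\frac{da}2-\frac{\Lambda(\psi)}{n^2}-o(\bar a).
\end{equation}
We argue along subsequences, and may assume that $\mathcal T\le da/2$. Put $b(\theta)=m(\theta)-\nabla\ln\pi(\theta)$, so that $\frac12\E|b|_{J^{-1}}^2\le\Lambda(\psi)$.

\emph{Step 1: the linear term.} View $\Phi=I_d-MJ^{-1}$ as a function of $(\theta,S)$, where $M=\nabla^2L_S(\theta)-J(\theta)$. By \eqref{eq:diff},
\[
\partial_jM_{ik}=\partial_{ijk}L_S(\theta)-\E_\theta[\partial_{ijk}\ell]+\E_\theta[\partial_{ik}\ell\,\partial_j\ell]=\E_\theta[\partial_{ik}\ell\,\partial_j\ell]+\cO(n^{-1/2}).
\]
So the row-wise divergence in $\theta$ is $\dv\Phi=-m+\cO(n^{-1/2})$. Let $p_\theta(S)$ be the joint density of the sample, whose logarithmic gradient is $ns$. For each $S$ we have $\int\dv(\Phi\,\pi\,p_\theta(S))\,d\theta=0$. The vector $\Delta$ is bounded, and its law given $S$ does not depend on $\theta$. Therefore
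\[
\E\big[(n\Phi s+\Phi\nabla\ln\pi+\dv\Phi)^\top\Delta\big]=0.
\]
By Lemma~\ref{lem:exp}(c), $\nabla L_\mu(W)=\Phi s+\cO(n^{-3/2})$. Conditioning on $\theta$ shows that $\|(\Phi-I_d)\nabla\ln\pi\|_2=O(n^{-1/2})$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:linear}
\E[\nabla L_\mu(W)^\top\Delta]=\frac1n\E[b^\top\Delta]+O(n^{-3/2})\|\Delta\|_2.
\end{equation}

\emph{Step 2: completing the square.} We have $\mathcal T=\E[\nabla L_\mu(W)^\top\Delta]+\E B$. By \eqref{eq:trunc} and \eqref{eq:linear},
\[
\frac{da}2\ge\mathcal T\ge c\|\Delta\|_2^2-\frac Cn\|\Delta\|_2-O(n^{-3}).
\]
Hence $\|\Delta\|_2$ and $\|\Delta'\|_2$ are $O(\sqrt{\bar a})$, and $\Pr(F)\to0$ by Markov's inequality. The difference $\Delta-\Delta'$ vanishes off $F$. Also $\|b\mathbf 1_F\|_2\to0$, because $b$ has a fixed square-integrable law. Thus $\frac1n\E[b^\top(\Delta-\Delta')]=o(\bar a)$. With $Y=\Delta'+J^{-1}b/n$, a second use of \eqref{eq:trunc} and \eqref{eq:linear} gives
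\begin{equation}\label{eq:square}
\mathcal T\ge\frac1n\E[b^\top\Delta']+\frac12\E|\Delta'|_J^2-o(\bar a)\ge\frac12\E|Y|_J^2-\frac{\Lambda(\psi)}{n^2}-o(\bar a).
\end{equation}

\emph{Step 3: the cost of the rate.} If $n^2a\to0$, then \eqref{eq:square} already proves \eqref{eq:goal}. We may therefore assume that $n^2a\ge c$, which implies $R_n\le\frac d2\ln n+C$. For fixed $\theta$, the vector
\[
\tilde V=\theta+(1-x)\big(V-\theta+J^{-1}b/n\big)
\]
is a function of $\hW$, and $W-\tilde V=x\xi-(1-x)Y$. Apply Lemma~\ref{lem:info} for each $\theta$, and then Fatou's lemma:
\begin{equation}\label{eq:fatou}
\E|x\xi-(1-x)Y|_J^2\ge(1-o(1))\frac{dx}n.
\end{equation}
The cross term is small. Lemma~\ref{lem:exp}(c) and \eqref{eq:linear} give $\E[\xi^\top J\Delta]=O(\|\Delta\|_2/n)=o(1/n)$. Moreover,
\[
|\E[\xi^\top J(Y-\Delta)]|\le C\|\xi\|_4\Pr(F)^{1/4}\|\Delta-\Delta'\|_2+\|\xi\|_2\|b\|_2/n=o(1/n).
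\]
So $\E[\xi^\top JY]=o(1/n)$. Expanding \eqref{eq:fatou} and using \eqref{eq:var},
\[
(1-x)^2\,\E|Y|_J^2\ge\frac{d(x-x^2)}n-o(x/n).
\]
That is, $\E|Y|_J^2\ge(1-o(1))da$. Inserting this in \eqref{eq:square} proves \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:lin}}
Put $u=\Sigma_X^{1/2}(W-w^*)/\sigma'$ and $v=\Sigma_X^{1/2}(\hW-w^*)/\sigma'$. The excess risks of $W$ and $\hW$ are $\sigma'^2|u|^2$ and $\sigma'^2|v|^2$. The whitened Gram matrix $A$ is Wishart with $n$ degrees of freedom and scale $I_d$, and $u|A\sim\mathcal N(0,A^{-1})$. The joint density is proportional to
\[
(\det A)^{(n-d)/2}\exp\big(-\tfrac12\Tr[A(I_d+uu^\top)]\big).
\]
Hence $A|u$ is Wishart with $n+1$ degrees of freedom and scale $K=(I_d+uu^\top)^{-1}$. The density of $u$ is proportional to $(1+|u|^2)^{-(n+1)/2}$, so
\begin{equation}\label{eq:t}
u\overset{\text{law}}=\zeta/\chi_\nu,\qquad\nu=n-d+1,
\end{equation}
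where $\chi_\nu^2$ is an independent chi-squared variable with $\nu$ degrees of freedom. Since $v$ is independent of $A$ given $u$,
\[
\E\,d_S=\sigma'^2\,\frac{n+1}n\,\E\delta,\qquad\delta=|v-u|_K^2.
\]
Let $T=|u|_K^2=|u|^2/(1+|u|^2)$, and note that $(1-T)I_d\preceq K\preceq I_d$.

\emph{Finite samples.} Since $\delta\ge(1-T)|v-u|^2$, the laws of $(u,v)$ along a minimizing sequence are tight. Both $\E\delta$ and $I(u;v)$ are weakly lower semicontinuous, so $D(R)$ is attained. It is positive because $v=u$ has infinite rate.

Take an optimal compressor, and let a bar denote conditional expectation given $v$. Replacing $v$ by a function of $v$ does not increase the rate. So $v$ minimizes the conditional distortion, which means that $\bar Kv=\overline{Ku}$. Consequently
\[
\bar\delta=\bar T-v^\top\bar Kv\le\bar T-(1-\bar T)|v|^2.
\]
Since $|u|^2=T/(1-T)$ is convex in $T$, Jensen's inequality gives
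\begin{equation}\label{eq:jensen}
|v|^2\le\frac{\bar T-\bar\delta}{1-\bar T}\le\E\big[|u|^2\,\big|\,v\big]-\bar\delta.
\end{equation}
Taking expectations and using \eqref{eq:change} proves \eqref{eq:lin}.

\emph{The limiting curve.} We have $f_\gamma''=4f_\gamma(1-f_\gamma)(1-2f_\gamma)$. So $f_\gamma$ is strictly convex if $\gamma\le\frac12$, and otherwise it is strictly concave and then strictly convex. In the latter case $f_\gamma-rf_\gamma'$ rises from $\gamma$ and then falls to $0$. Thus $r_\gamma$ is well defined and $\bar f_\gamma$ is the convex envelope of $f_\gamma$.

Let $y$ be the cosine of the angle between $u$ and $v$, with a fixed direction used when $v=0$. Put $\varrho=-\frac12\ln(1-y^2)$. Completing the square in $|v|$ gives
\begin{equation}\label{eq:polar}
\delta=f_T(\varrho)+(1-Ty^2)(|v|-z)^2,\qquad z=\frac{y\sqrt{T(1-T)}}{1-Ty^2},\qquad z^2=\phi_T(\varrho).
\end{equation}
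By \eqref{eq:t}, $|u|^2\to\gamma/(1-\gamma)$ in $L^2$, and $T\to\gamma$ in probability. As $t\to\gamma$, the functions $f_t$ and $\phi_t$ converge uniformly on $[0,\infty)$.

For $r'>0$, take $v=\alpha(u+\tau\zeta)$ with a fresh $\zeta$ and $\tau^2=\E|u|^2/(d(e^{2r'}-1))$. The rate is at most $dr'$. In probability, $y\to\sqrt{1-e^{-2r'}}$ and $|u+\tau\zeta|$ tends to a positive constant. Choose the constant $\alpha>0$ so that $|v|-z\to0$. Since $\delta\le|v-u|^2$ is bounded in $L^2$, we get $\E\delta\to f_\gamma(r')$. The choice $v=0$ covers $r'=0$. Time sharing and continuity of $\bar f_\gamma$ show that optimal compressors satisfy $\limsup\E\delta\le\bar f_\gamma(r)$.

For the lower bound, under the product of the marginals of $u$ and $v$, the cosine $y$ has density $c_d(1-y^2)^{(d-3)/2}$ with $c_d\le\sqrt d$. Under that law, $e^{(d-2)\varrho}$ has mean $\pi c_d$. The Donsker--Varadhan inequality gives $(d-2)\E\varrho\le R+\ln(\pi\sqrt d)$, so $\limsup\E\varrho\le r$. Let $l$ be the tangent line of $\bar f_\gamma$ at $r$. It has negative slope and lies below $f_\gamma$. By \eqref{eq:polar},
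\[
\E\delta\ge l(\E\varrho)+\E[(f_\gamma-l)(\varrho)]+\E[(1-T)(|v|-z)^2]-o(1).
\]
For optimal compressors it follows that $\E\delta\to\bar f_\gamma(r)$, $\E\varrho\to r$, $\E[(f_\gamma-l)(\varrho)]\to0$, and $|v|-z\to0$ in probability.

The function $f_\gamma-l$ is continuous, is nonnegative and grows linearly. Its zero set is $\{r\}$ if $r>r_\gamma$, and $\{0,r_\gamma\}$ otherwise. So $\varrho$ is uniformly integrable and converges in law to the unique distribution on this set with mean $r$. Hence $\E\phi_\gamma(\varrho)\to\bar\phi_\gamma(r)$. Finally, $|v|^2-\phi_\gamma(\varrho)\to0$ in probability, and $|v|^2$ is uniformly integrable by \eqref{eq:jensen}. Since $\E L_S(W)=\sigma'^2(1-d/n)$,
\[
\E[L_\mu(\hW)-L_S(W)]=\sigma'^2\big(d/n+\E|v|^2\big)\to\sigma'^2\big(\gamma+\bar\phi_\gamma(r)\big).\qquad\qed
\]

\section{Proof of Theorem \ref{thm:ball}}
After a linear change of variables, we may take $\Sigma_X=I_d$. Put $x=e^{-2R/d}$ and write $\theta$ for $w^*$.

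For the first inequality, let $\cE_1=\cE_0/(1-x)$, $\alpha=\rho^2/(\rho^2+\cE_1)$ and $\hW=\alpha(W+\sqrt{x\cE_1/d}\,\zeta)$. By Lemma~\ref{lem:shannon}(i), applied to $W-\theta$, the rate is at most $R$. The excess risk is
\[
(1-\alpha)^2|\theta|^2+\alpha^2\cE_1\le(\rho^{-2}+\cE_1^{-1})^{-1}.
\]

For the second inequality we follow the van Trees argument \cite{gl}, as do Barnes and \"Ozg\"ur \cite{bo}, with a nonlinear bound on the Fisher information. The kernel sees only $W$. By \eqref{eq:t} we may therefore realize $W=\theta+\tau\zeta$ with $\tau=\sigma'/\chi_\nu$. Here $\E\tau^{-2}=\nu/\sigma'^2$ and $\E\tau^2=\sigma'^2/(\nu-2)=\cE_0/d$.

Draw $\theta$ from $\pi\propto(1-|\theta|^2/\rho^2)_+^q$, where $q=1+\sqrt{(d+2)/2}$. Then $|\theta|^2/\rho^2\sim\mathrm{Beta}(d/2,q+1)$, and a beta integral gives
\[
\E|\nabla\ln\pi|^2=\frac{qd(d+2q)}{(q-1)\rho^2}=\frac{\kappa_dd^2}{\rho^2}.
\]
We may assume that the risk is finite. Integration by parts in $\theta$, with $(W,\tau,\hW)$ fixed, gives $\E[(\nabla\ln\pi+\zeta/\tau)^\top(\hW-\theta)]=d$. In this identity $\zeta$ can be replaced by $\hat\zeta=\E[\zeta|\theta,\tau,\hW]$, which has mean zero given $(\theta,\tau)$. By Cauchy--Schwarz,
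\begin{equation}\label{eq:vt}
d^2\le\E|\hW-\theta|^2\,\big(\kappa_dd^2/\rho^2+\E[\tau^{-2}|\hat\zeta|^2]\big).
\end{equation}
Let $R_{\theta,\tau}$ be the mutual information between $W$ and $\hW$ at fixed $(\theta,\tau)$. Given $\theta$, the chain $\tau\to W\to\hW$ is Markov, so $\E R_{\theta,\tau}\le R$. Lemma~\ref{lem:shannon}(ii) gives
\[
\E\big[|\hat\zeta|^2\,\big|\,\theta,\tau\big]=d-\E\big[|\zeta-\hat\zeta|^2\,\big|\,\theta,\tau\big]\le d\big(1-e^{-2R_{\theta,\tau}/d}\big).
\]
Two applications of Jensen's inequality give
\[
\E\big[\tau^{-2}e^{-2R_{\theta,\tau}/d}\big]\ge\exp\big(-\E\ln\tau^2-2R/d\big)\ge x/\E\tau^2.
\]
Therefore
\[
\E[\tau^{-2}|\hat\zeta|^2]\le\frac{d^2}{\cE_0}\Big(\frac\nu{\nu-2}-x\Big).
\]
Substitute this in \eqref{eq:vt}, use $\nu-2=n-d-1$, and bound the Bayes risk by the worst-case risk. \qed

\end{document}
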